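\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}

\newcommand{\Zp}{\mathbb{Z}_{>0}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceiling}[1]{\left\lceil #1\right\rceil}

\title{How to Lengthen a Window\\[1ex]
\large Short Proofs of Two Theorems on Windowed Recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maslen and Rockmore showed that a vector windowed recurrence, given a vector
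representation of function composition, is computed by a power in a
semidirect product. The power may be bracketed arbitrarily, although the
product need not be associative. We prove this theorem, under the same
hypotheses, by a single induction on the bracketing and with no preliminary
lemmas. We also treat their Double-Ended Window algorithm, which computes
sliding products of a fixed length, for an associative operation, with at
most three operations per input. Its correctness, its storage scheme and its
exact operation count all follow from one congruence, with no cases for the
parity of the window length.
\end{abstract}

\section{Introduction}

A moving sum adds up the latest $n$ entries of a sequence. A \emph{windowed
recurrence} is the same idea with functions in place of numbers: each output
is the result of applying the latest $n$ functions, in order, to a starting
value. Moving maxima, filled-forward data and finite-memory filters are all of
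this kind. Evaluating each window separately takes about $n$ operations per
output, and the problem is to share work between windows.

The monograph of Maslen and Rockmore \cite{MR} develops an algebraic theory of
this problem. Its main theorem \cite[Theorem~14.22]{MR} says that, when the
functions and their composites are represented by data compatible with
shifts, the whole vector of outputs can be read from the $n^{\text{th}}$ power
of one element of a semidirect product. Neither associativity nor the usual
laws for shifting the data are assumed. The monograph's principal sequential
result is the \emph{Double-Ended Window} (DEW) algorithm. Both results are
theirs. What we offer are shorter proofs.

\begin{itemize}
\item \textbf{The main theorem by one induction.} We prove that passing the
starting value through an $n^{\text{th}}$ power lengthens \emph{every} window
by $n$. The theorem is the case of the window of length zero. The proof in
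\cite{MR} rests on a structure theorem for semidirect product actions and a
rebracketing lemma, and uses three inductions. Of that material we retain one
line of calculation.

\item \textbf{DEW by one congruence.} For an associative operation and a fixed
window length $n$, the partial product stored by DEW at time $i$ has length
congruent to $2i-1$, or to $2i$, modulo $n$, according to the variant. This
replaces the four diagrams and the batch-by-batch formulae of
\cite[Chapter~4]{MR}, as well as the majorization argument used there to
compare the variants.
\end{itemize}

\subsection*{Guide to the Reader}

\paragraph{Sections~\ref{sec:definitions}--\ref{sec:vector}: Vector Windowed
Recurrences.} These contain the definitions, the proof of the main theorem,
and its other forms, including the one for sliding window $*$-products.

\paragraph{Section~\ref{sec:dew}: The DEW Algorithm.} This can be read on its
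own.

\paragraph{Section~\ref{sec:related}: Related Work.} Here we compare the
proofs with earlier ones and record the sources of the ideas. No proof below
depends on a cited result. Statement numbers in \cite{MR} refer to the
revision of February 2026.

\section{Definitions}
\label{sec:definitions}

The definitions are those of \cite[Chapter~14]{MR}, except that we write $S_i$
for the operator called $L_{X,i}$ there. Shifts bind more tightly than
$\bullet$ and $*$, so $L_i a\bullet S_i x$ means $L_i(a)\bullet S_i(x)$.

\begin{definition}[Vector Set Action]
A \emph{vector set action} of a set $A$ on a set $X$ is a map
$\bullet\colon A\times X\to X$, with \emph{shift operators} $L_i\colon A\to A$
and $S_i\colon X\to X$ for $i\geq1$, such that
\begin{align}
S_i(S_j x)&=S_{i+j}x, \tag{V1}\\
S_i(a\bullet x)&=L_i a\bullet S_i x \tag{V2}
\end{align}
for all $a\in A$, $x\in X$ and $i,j\geq1$. We let $L_0$ and $S_0$ be the
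identity maps, so that both equations also hold when an index is $0$.
\end{definition}

\begin{definition}[Vector Windowed Recurrence]
Fix $a\in A$. The \emph{vector windowed recurrence} of length $k\geq1$ with
starting value $x\in X$ is
\[
W_k(x)=L_0a\bullet\bigl(L_1a\bullet(\cdots\bullet
(L_{k-1}a\bullet S_kx)\cdots)\bigr).
\]
We also put $W_0(x)=S_0x=x$.
\end{definition}

\begin{example}
Suppose $A'$ acts on $X'$, some element $1\in A'$ acts as the identity, and
$x_0\in X'$. Let $A$ and $X$ consist of the sequences of length $N$ in $A'$
and $X'$, with the componentwise action. Let $L_i$ and $S_i$ move entries $i$
places to the right, padding with $1$ and $x_0$ respectively. For
$n\leq t\leq N$, entry $t$ of $W_n(x)$ is
\[
a_t\bullet\bigl(a_{t-1}\bullet(\cdots\bullet
(a_{t-n+1}\bullet x_{t-n})\cdots)\bigr).
\]
Thus $W_n(x)$ lists the outputs of an ordinary windowed recurrence.
\end{example}

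\begin{definition}[Vector Representation of Function Composition]
A \emph{vector representation of function composition} for a vector set action
consists of a set $\Lambda$, a map $\lambda\colon A\to\Lambda$, a binary
operation $*$ on $\Lambda$, a map $\bullet\colon\Lambda\times X\to X$, and
maps $L_i\colon\Lambda\to\Lambda$ for $i\geq1$, such that
\begin{align}
\lambda(a)\bullet x&=a\bullet x, \tag{R1}\\
(u*v)\bullet x&=u\bullet(v\bullet x), \tag{R2}\\
S_i(u\bullet x)&=L_i u\bullet S_i x \tag{R3}
\end{align}
for all $a\in A$, $u,v\in\Lambda$, $x\in X$ and $i\geq1$. An action satisfying
(R2) is called \emph{semi-associative}, with \emph{companion operation} $*$.
\end{definition}

\begin{definition}[Semidirect Product]
The \emph{semidirect product} $\Zp\ltimes_L\Lambda$ is the set
$\Zp\times\Lambda$ with the following operation, and the following action on
$X$:
\[
(i,u)*(j,v)=(i+j,\;u*L_iv),\qquad (i,u)\bullet x=u\bullet S_ix .
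\]
An \emph{$n^{\text{th}}$ power} of an element is any product of $n$ copies of
it, with any bracketing. Since first components add, each $n^{\text{th}}$
power of $(1,u)$ has the form $(n,z)$.
\end{definition}

\begin{remark}
\label{remark:not-assumed}
We do not assume that $*$ is associative, that $L_iL_j=L_{i+j}$, that
$L_i(u*v)=L_iu*L_iv$, or that $L_i\lambda(a)=\lambda(L_ia)$. In particular,
two $n^{\text{th}}$ powers of the same element may differ.
\end{remark}

\section{Vector Windowed Recurrences and Semidirect Products}
\label{sec:vector}

\subsection{The Main Theorem}

\begin{theorem}[{\cite[Theorem~14.22]{MR}}]
\label{theorem:main}
Assume we have a vector set action of $A$ on $X$ and a vector representation
of function composition for it. Let $a\in A$ and $n\geq1$, and let $q=(n,z)$
be any $n^{\text{th}}$ power of $(1,\lambda(a))$ in $\Zp\ltimes_L\Lambda$.
Then for every $x\in X$,
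\[
W_n(x)=q\bullet x=z\bullet S_nx .
\]
\end{theorem}

\begin{proof}
We show by induction on $n$ that
\begin{equation}
\label{equation:lengthen}
W_k(q\bullet x)=W_{k+n}(x)\qquad\text{for all $k\geq0$ and $x\in X$.}
\end{equation}
The theorem is the case $k=0$.

If $n=1$ then $q\bullet x=a\bullet S_1x$ by (R1). Substituting this for $x$ in
$W_k(x)$ turns the innermost term into
$S_k(a\bullet S_1x)=L_ka\bullet S_{k+1}x$, by (V2) and (V1). That is,
\begin{equation}
\label{equation:one-step}
W_k(a\bullet S_1x)=W_{k+1}(x).
\end{equation}

If $n>1$ then $q=r*s$, where $r=(i,u)$ is an $i^{\text{th}}$ power, $s=(j,v)$
is a $j^{\text{th}}$ power, and $i+j=n$. By (R2) and (V1), and then (R3),
\begin{equation}
\label{equation:split}
(r*s)\bullet x=u\bullet\bigl(L_iv\bullet S_i(S_jx)\bigr)
=u\bullet S_i(v\bullet S_jx)=r\bullet(s\bullet x).
\end{equation}
The induction hypothesis, first for $r$ and then for $s$, now gives
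\[
W_k(q\bullet x)=W_{k+i}(s\bullet x)=W_{k+i+j}(x). \qedhere
\]
\end{proof}

\begin{remark}
The free parameter $k$ is what makes one induction enough. With $k=0$ alone,
the inductive step would require $W_i\circ W_j=W_{i+j}$. Expanding the left
side produces terms $L_iL_ma$ where the right side has $L_{i+m}a$, and these
need not be equal. In \eqref{equation:lengthen} the window grows by one term
at each leaf of the bracketing, and the term added is exactly the $L_ka$ that
the definition asks for.
\end{remark}

\subsection{Other Forms of the Theorem}

The next two corollaries recover Lemma~14.16 and Theorems~14.18 and~11.9 of
\cite{MR}.

\begin{corollary}
\label{corollary:actions}
Assume $\bullet$ is a vector set action of $A$ on $X$. Let $a\in A$ and
$n\geq1$.
\begin{enumerate}
\item $W_n$ is the $n$-fold iterate of $x\mapsto a\bullet S_1x$.
\item If $\bullet$ is semi-associative with companion operation $*$, then the
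action of $\Zp\ltimes_LA$ on $X$ is semi-associative, with the semidirect
product operation as companion. Every $n^{\text{th}}$ power of $(1,a)$ sends
$x$ to $W_n(x)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 is \eqref{equation:one-step}, which used only (V1) and (V2), applied
$n$ times. For Part 2 take $\Lambda=A$ and let $\lambda$ be the identity. The
calculation \eqref{equation:split} is valid for arbitrary pairs $r,s$, and the
last assertion is Theorem~\ref{theorem:main}.
\end{proof}

\begin{corollary}[Vector Sliding Window $*$-Products]
Assume $*$ is a binary operation on $A$, and the maps $L_i\colon A\to A$
satisfy $L_iL_j=L_{i+j}$ and $L_i(b*b')=L_ib*L_ib'$ for all $i,j\geq1$ and
$b,b'\in A$. For $a\in A$ and $n\geq1$ let
\[
y=a*\bigl(L_1a*(\cdots*(L_{n-2}a*L_{n-1}a)\cdots)\bigr),
\]
so that $y=a$ when $n=1$. Put $p=(1,a)\in\Zp\ltimes_LA$.
\begin{enumerate}
\item The right-folded $n^{\text{th}}$ power $p*(p*(\cdots*p))$ equals
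$(n,y)$.
\item If $*$ is associative, then every $n^{\text{th}}$ power of $p$ equals
$(n,y)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For Part 1 put $T(z)=a*L_1z$. By definition $p*(m,z)=(m+1,T(z))$, so the
right-folded power is $(n,T^{n-1}(a))$, whatever $*$ and the $L_i$ may be. Our
hypotheses say that $*$ is a vector set action of $A$ on itself with
$S_i=L_i$. Hence $T^{n-1}(a)=W_{n-1}(a)=y$ by \eqref{equation:one-step}.

For Part 2 add a new point $e$ to $A$, and extend this action to
$X=A\cup\{e\}$ by $b\bullet e=b$ and $S_ie=e$. Then (V1) and (V2) still hold,
and the action is semi-associative with companion $*$. If $(n,z)$ is a power
of $p$, Corollary~\ref{corollary:actions} gives
$z=z\bullet S_ne=W_n(e)=y$.
\end{proof}

\subsection{Algorithms}

An \emph{addition chain} of length $l$ is a sequence $1=m_0,m_1,\ldots,m_l$ in
which each term after the first is a sum of two earlier terms, possibly equal.

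\begin{corollary}
Under the hypotheses of Theorem~\ref{theorem:main}, the following hold.
\begin{enumerate}
\item Given an addition chain of length $l$, one evaluation of $\lambda$ and
$l$ operations $(u,v)\mapsto u*L_iv$ suffice to find, for every $m$ in the
chain, an element $z_m$ with $W_m(x)=z_m\bullet S_mx$ for all $x$.
\item Starting from $\lambda(a)$, such an element $z_n$ can be found in
$\ceiling{\log_2n}$ parallel steps, each with at most two of these operations.
\end{enumerate}
\end{corollary}

\begin{proof}
For Part 1 put $z_1=\lambda(a)$, and $z_{i+j}=z_i*L_iz_j$ at each step of the
chain. Each $(m,z_m)$ is an $m^{\text{th}}$ power of $(1,\lambda(a))$. For
Part 2 start from $n$ and repeatedly split each $m>1$ as
$\ceiling{m/2}+\floor{m/2}$. The only exponents at depth $d$ are
$\floor{n/2^d}$ and $\ceiling{n/2^d}$, and none exceeds $1$ at depth
$\ceiling{\log_2n}$.
\end{proof}

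In particular, the chains of Brauer \cite{Brauer}, Thurber \cite{Thurber} and
Yao \cite{Yao} may be used just as they are in \cite{MR}.

\section{The DEW Algorithm}
\label{sec:dew}

In this section $*$ is an associative operation on a set, $a_1,a_2,\ldots$ is
a stream of elements of that set, and $n\geq1$ is fixed. Adjoin a new identity
$e$, which represents an empty cell, and put $a_i=e$ for $i\leq0$.
Multiplication by $e$ is a copy, and is not counted as an operation. On
receiving $a_i$ we must output the sliding window $*$-product
$a_i*\cdots*a_{i-n+1}$.

\subsection{The Algorithm Algebraically}

Take $c=1$ for Variant 1 of DEW and $c=0$ for Variant 2. For every integer $i$
define $\ell_i$ by
\begin{equation}
\label{equation:length}
\ell_i\equiv2i-c\pmod n,\qquad1\leq\ell_i\leq n .
\end{equation}

\begin{algorithm}[DEW]
\label{algorithm:dew}
Put $v_i=e$ for $i\leq0$. At time $i=1,2,\ldots$ proceed as follows.
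\begin{description}
\item[Step 1] Compute
\[
v_i=\begin{cases}
a_i&\text{if $\ell_i=1$,}\\
a_i*a_{i-1}&\text{if $\ell_i=2$,}\\
a_i*(v_{i-1}*a_{i-\ell_i+1})&\text{if $\ell_i\geq3$.}
\end{cases}
\]
\item[Step 2] Output $y_i=v_i$ if $\ell_i=n$, and $y_i=v_i*v_{i-\ell_i}$
otherwise.
\end{description}
\end{algorithm}

\begin{theorem}[DEW Correctness]
\label{theorem:dew}
Assume $*$ is associative. Then Algorithm~\ref{algorithm:dew} outputs
$y_i=a_i*\cdots*a_{i-n+1}$ at each time $i\geq1$, using at most three
$*$-operations at that time.
\end{theorem}

\begin{proof}
If $\ell_i\geq3$ then $\ell_{i-1}=\ell_i-2$ by \eqref{equation:length}. So, by
induction, $v_i=a_i*\cdots*a_{i-\ell_i+1}$ is the window of length $\ell_i$
ending at $i$. This also holds for $i\leq0$, where both sides are $e$. Next,
\[
\ell_{i-\ell_i}\equiv\ell_i-2\ell_i\equiv n-\ell_i\pmod n .
\]
Hence if $\ell_i<n$, the window $v_{i-\ell_i}$ consists of precisely the
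$n-\ell_i$ terms that $v_i$ lacks. Step 1 uses at most two operations and Step
2 at most one.
\end{proof}

\begin{example}
For $n=5$ and $c=1$ the first ten times are as follows.
\[
\begin{array}{c|rrrrrrrrrr}
i&1&2&3&4&5&6&7&8&9&10\\ \hline
\ell_i&1&3&5&2&4&1&3&5&2&4\\
i-\ell_i&0&-1&-2&2&1&5&4&3&7&6\\
\text{operations}&0&1&1&2&3&1&3&2&2&3
\end{array}
\]
For instance, $y_9=v_9*v_7=(a_9*a_8)*(a_7*a_6*a_5)$.
\end{example}

\subsection{The Circular Array}

Use $n$ cells, indexed modulo $n$ and initially holding $e$. At the end of
time $i$, write $v_i$ in cell $p=i$ and $a_i$ in cell $q=c+1-i$. Since
$p-q\equiv\ell_i-1$, these cells coincide only when $\ell_i=1$, and then the
two values agree.

\begin{lemma}
At the start of time $i\geq1$, cell $p-1$ holds $v_{i-1}$. If $\ell_i\geq2$
then cell $p$ holds $a_{i-\ell_i+1}$. If $\ell_i<n$ then cell $q-1$ holds
$v_{i-\ell_i}$. Thus $n$ cells hold all the earlier values that
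Algorithm~\ref{algorithm:dew} needs.
\end{lemma}

\begin{proof}
Regard the initial contents as having been written at the times $t\leq0$.
During the times $i-n,\ldots,i-1$, each cell receives one $v_t$ and one $a_t$.
Cell $p-1$ receives $v_{i-1}$ at the last of these times. If $\ell_i\geq2$,
cell $p$ receives $v_{i-n}$, and later $a_{i-\ell_i+1}$. If $\ell_i<n$, cell
$q-1$ receives $a_{i-n+1}$, and then, at the same time or later,
$v_{i-\ell_i}$.
\end{proof}

The conditions $\ell_i\equiv1,2,0$ are the pointer tests $p\equiv q$,
$p\equiv q+1$ and $p\equiv q-1$. With this storage scheme,
Algorithm~\ref{algorithm:dew} is therefore the basic circular DEW algorithm of
\cite[Section~4.6]{MR}, operation for operation.

\subsection{DEW Complexity}

Let $C_c(N)$ be the number of $*$-operations used to compute
$y_1,\ldots,y_N$. If $n=1$ this is zero.

\begin{theorem}
\label{theorem:count}
Assume $n\geq2$, and let $N_0=\floor{(n+c)/2}$. Then $C_c(N)=N-1$ for
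$1\leq N\leq N_0$, and
\begin{equation}
\label{equation:count}
C_c(N)=3N-n-c-\floor{\frac{2N-c}{n}}-\floor{\frac{2N-c-1}{n}}
\qquad\text{for $N\geq N_0$.}
\end{equation}
\end{theorem}

\begin{proof}
For $1\leq i\leq N_0$ we have $\ell_i=2i-c$, so $i-\ell_i=c-i\leq0$. Step 2 is
then free, and Step 1 costs nothing for $i=1$ and one operation for $i\geq2$.
This proves the first assertion.

Put $F(t)=\floor{t/n}+\floor{(t-1)/n}$. The number $t=2N_0-c$ is $n-1$ or $n$,
so $F(t)=t-n+1$. Hence the right side of \eqref{equation:count} is $N_0-1$ at
$N=N_0$, as required.

Now let $i>N_0$ and $t=2i-c$. Then $t>n$, so $\ell_i\leq t-n$. Adding
$\ell_i\leq n$ gives $\ell_i\leq i$, and the inequality is strict if
$\ell_i<n$. Thus no operand at time $i$ is $e$. Writing $[P]$ for $1$ if $P$
holds and $0$ if not, the cost at time $i$ is
\[
3-[\ell_i=n]-2[\ell_i=1]-[\ell_i=2]
=3-[n\mid t]-2[n\mid t-1]-[n\mid t-2]=3-F(t)+F(t-2).
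\]
Summing over $N_0<i\leq N$ gives \eqref{equation:count}.
\end{proof}

Together with Theorem~\ref{theorem:dew}, the following gives all four parts of
\cite[Theorem~4.1]{MR}.

\begin{corollary}
For all $n,N\geq1$ we have $C_1(N)\leq C_0(N)\leq C_1(N)+1$ and
$C_0(N)\leq3N$. If $n\geq2$ and $N\geq\ceiling{n/2}$, then
$C_c(N+n)=C_c(N)+3n-4$.
\end{corollary}

\begin{proof}
The bound $3N$ follows from Theorem~\ref{theorem:dew}. The two counts agree if
$n=1$ or $N<\ceiling{n/2}$. Otherwise \eqref{equation:count} applies to both
variants, and
\[
C_0(N)-C_1(N)=1-\floor{\frac{2N}{n}}+\floor{\frac{2N-2}{n}}\in\{0,1\}.
\]
Finally, replacing $N$ by $N+n$ raises each floor in \eqref{equation:count}
by $2$.
\end{proof}

\section{Related Work and References}
\label{sec:related}

\paragraph{The original proof.}
In \cite{MR}, Theorem~\ref{theorem:main} is deduced from Lemma~14.16 and
Theorem~14.18, which specialize the four-part Theorem~7.34. That route first
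writes the window as an iterate, by a downward induction in which powers are
rebracketed along the way. A second induction identifies the iterate with
repeated application of one pair. A third, in Lemma~7.4, removes the
dependence on bracketing. The invariant \eqref{equation:lengthen} replaces all
three. Our calculation \eqref{equation:split} is a special case of their
Theorem~7.34(3), and is not new. Their Theorem~7.34 also covers shifts indexed
by more general sets, and has uses that we do not address. Their Remark~14.23
offers an easier argument, but only after adding the four hypotheses listed in
our Remark~\ref{remark:not-assumed}. We know of no other published proof
without these hypotheses.

\paragraph{Powers and twisted products.}
The associative case has a long history. Products
$N_k(a)=a\,\sigma(a)\cdots\sigma^{k-1}(a)$ occur as norms in the theory of
skew polynomials, and \eqref{equation:one-step} is an analogue of their
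recursion $N_{k+1}(a)=N_k(a)\sigma^k(a)$; see \cite[Section~4]{GL}. Itoh and
Tsujii \cite{IT} evaluate such products by doubling in finite fields. Habeeb,
Kahrobaei, Koupparis and Shpilrain \cite{HKKS} compute them by
square-and-multiply in the semidirect product of a semigroup with an
endomorphism. Companion operations for recurrences appear in the work of Kogge
\cite{Kogge} and Blelloch \cite{Blelloch}, and recursive doubling in that of
Kogge and Stone \cite{KS}. Zhang et al.\ \cite{Zhang} have recently given an
algebra for vectorizing linear recurrences over semirings, a setting in which
associativity is available. Strengthening an induction hypothesis by an
arbitrary surrounding context, as we do with $W_k$, is a standard device in
program verification.

\paragraph{Sequential algorithms.}
Combining prefix and suffix products at an average cost of about three
operations per output goes back to van Herk \cite{vH} and to Gil and Werman
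\cite{GW}. Tangwongsan, Hirzel and Schneider \cite{THS} obtain a constant cost
in the worst case, and allow the window length to vary. The DEW algorithm, its
two variants and its circular array are due to Maslen and Rockmore, who also
give operation counts, in piecewise form \cite[Result~4.5]{MR}. Our part is
the description \eqref{equation:length} and the proofs drawn from it. We have
not revisited their comparison of DEW with Two Stacks, or their analysis of
other sequential algorithms.

\end{document}
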